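# SPECTRAL DENSITIES, MODALITY AND THE FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

Davies and Kovac (2004) count the peaks of a spectral density using bounds derived for Gaussian processes. We widen the model to linear processes with a bounded continuous spectral density, an arbitrary square-summable filter and innovations with bounded $p$th moment. For $2<p<4$ the smallest height at which a peak of width $w$ can be certified from $n$ observations has exact order $n^{-1}(n/w)^{2/p}$, provided that $w\to0$ and $w\ge n^{-\gamma}$ for some $\gamma<p/2-1$. This exceeds the Gaussian order by a power of $n$. The lower bound holds for all procedures. It is attained by a multiresolution procedure which knows $p$ and the bounds on the moment and the spectrum, and for $p=4$ that procedure attains the Gaussian order. We also show that, for a positive Hölder continuous spectral density, the largest standardized periodogram ordinate has its Gumbel limit for every filter if and only if the innovations satisfy $\mathbb P(|\varepsilon|>x)=O(x^{-4}\log^2x)$.

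**1. Contents.** Section 1.1 asks how far the Gaussian model can be relaxed when spectral peaks are counted. Section 2 exhibits one fixed white noise which produces polynomially many false peaks and conceals genuine periodicities from every test. Section 3 contains the main lower bound, a procedure which attains it and the resulting rates of convergence. Section 4 gives the exact condition for the Gumbel limit. The proofs are in Section 5.

1.1. *The spectral modality problem.* A linear process is a sequence

$$X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad \sum_j a_j^2<\infty,$$

where the $a_j$ are real and the innovations $\varepsilon_j$ are i.i.d. with mean 0 and variance 1. It is causal if $a_j=0$ for $j<0$. We identify the filter with $A=\sum a_jz^j$, $z=e^{i\omega}$. Factors of $2\pi$ are dropped, so the spectral density is $f=|A|^2$ and white noise has $f\equiv1$. The periodogram is

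$$e_n(\omega)=|d(\omega)|^2,\qquad d(\omega)=n^{-1/2}\sum_{t=1}^nX_te^{it\omega}.$$

Put $\omega_l=2\pi l/n$ and $q=\lfloor (n-1)/2\rfloor$. A *block* is a set $I=\{(i-1)m+1,\dots,im\}$ whose length $m$ is a power of 2.

The number of peaks $\mathrm{pk}(g)$ of a function $g$ is the supremum of those $k$ for which there are $0\le x_0<\dots<x_{2k}\le\pi$ with

$$g(x_{2i-1})>\max\{g(x_{2i-2}),g(x_{2i})\},\qquad 1\le i\le k.$$

With this way of counting, Problem 6.2 of Davies and Kovac (2004) reads as follows.

PROBLEM 1.1 (Gaussian multiresolution problem). For $n$ a power of 2, minimize $\mathrm{pk}(g)$ over the spectral densities $g$ which satisfy

$$c^-_{|I|}\le\sum_{l\in I}\frac{e_n(\omega_l)}{g(\omega_l)}\le c^+_{|I|}\qquad\text{for all blocks }I\subset\{1,\dots,n/2\}.\tag{1.1}$$

Here $\alpha\in(0,1)$ is fixed, and $c_m^-$ and $c_m^+$ cut off probability $(1-\alpha)/(2n)$ in the two tails of the gamma distribution with shape $m$.

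Davies and Kovac adopt the Gaussian model because the class of all stationary processes with a given spectrum is too large to be useful. Their rate of convergence assumes cumulant spectra of all orders. Linear processes are the natural intermediate class. Since the question concerns only $|A|$, we impose nothing on the phase of $A$, and we ask how many moments are then needed.

1.2. *The all-pass methodology.* A filter with $|A|=1$ leaves the law of Gaussian white noise unchanged. It can nevertheless delay different frequency bands by very different amounts. Suppose that it sends about $1/w$ bands of width $w$ to separate stretches of about $n$ lags each. The sample then depends on about $n/w$ innovations, each of which is heard in one band only.

With $p$ moments the largest of these innovations may have size $(n/w)^{1/p}$. It raises the periodogram in its band by about $n^{-1}(n/w)^{2/p}$. For a lower bound this burst must also have nearly the same *distribution* as the contribution of a genuine peak, and $|A|$ must be prescribed exactly. Most of the work goes into these two requirements.

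1.3. *Previous work.* Lower confidence bounds for modality were studied by Donoho (1988). The Gumbel limit for the largest ordinate of a linear process was proved by Davis and Mikosch (1999), assuming a moment of order above 2 and $\sum|j|^{1/2}|a_j|<\infty$. Lin and Liu (2009) weakened these conditions to

$$\sum_{|j|\ge n}|a_j|=o(1/\log n),\qquad \mathbb E\,\varepsilon^2\mathbf 1\{|\varepsilon|\ge n\}=o(1/\log n).\tag{1.2}$$

Cerovecki, Characiejus and Hörmann (2020) treat Hilbert space valued series. All these results use absolutely summable filters. Theorem 4.1 removes the decay condition and identifies exactly what is then required of the innovations.

Uniform error bounds for spectral estimates under moment conditions are given by Shao and Wu (2007), Liu and Wu (2010) and Zhang and Wu (2021). They assume decay of a dependence measure, which for linear processes means decay of the filter. The lower bounds known to us, such as those of Bentkus (1985) and Anevski and Soulier (2011), use Gaussian models and cannot reflect the number of moments.

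The closest antecedent of our constructions is Bickel and Bühlmann (1997). They show that rare innovations which replay a pattern stored in the filter make the closure of the linear processes very large. We use that idea while fixing the spectral density, bounding a moment and keeping track of $n$. All-pass models are studied by Breidt, Davis and Trindade (2001). Lemma 5.2 refines Carathéodory's approximation by Blaschke products [see Garnett (1981)], and the tones of Section 5.3 resemble the codes of Frank (1963). Matching Gaussian moments by a quadrature rule is a known device [Wu and Verdú (2010)].

**2. The difficulties of the non-Gaussian problem.** In the following example neither the filter nor the innovation law depends on $n$, and both may be known to the statistician.

THEOREM 2.1. *Let the innovations have Student's $t_\nu$ distribution, $2<\nu<4$, scaled to variance 1. There is a causal linear process with $f\equiv1$ such that the following hold as $n\to\infty$ through powers of 2.*

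(a) *With probability tending to 1, every $g$ which satisfies* (1.1) *has at least $n^{2-\nu/2}(\log n)^{-17}$ peaks.*

(b) *Consider testing $(X_t)_{t=1}^n$ against $(X_t+\rho\cos(\omega_lt+\varphi))_{t=1}^n$, with unknown $\rho\ge\rho_n$, $1\le l\le q$ and $\varphi$. If $\rho_n=o(n^{2/\nu-1}(\log n)^{-2})$, the infimum of the power of any test exceeds its size by at most $o(1)$.*

(c) *If instead $\rho_n=n^{2/\nu-1+\eta}$ with $\eta>0$, there are tests whose size tends to 0 and whose power tends to 1 uniformly.*

For the i.i.d. sequence $(\varepsilon_t)$ itself, which has the same spectrum, a large multiple of $\sqrt{\log n/n}$ is a detectable amplitude by the theorem of Davis and Mikosch. Part (b) therefore shows that the failure in (a) reflects a loss of information.

**3. Asymptotics on linear test beds.**

3.1. *Test beds.* Throughout, $Z$ denotes a standard normal variable.

TEST BED 3.1. Fix $2<p\le4$, $M>\mathbb E|Z|^p$ and $H>1$. The test bed $\mathcal L$ consists of all linear processes with $\mathbb E|\varepsilon|^p\le M$ and a continuous spectral density $f\le H$.

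A statistic $\hat k\in\{0,1,\dots\}$ is *honest* at level $\alpha$ if $\mathbb P(\hat k\le\mathrm{pk}(f))\ge\alpha$ throughout $\mathcal L$. We say that $f$ has *$k$ peaks of width $w$ and height $h$* if $[0,\pi]$ contains disjoint closed intervals $U_0<\dots<U_{2k}$ of length $w$ with

$$\min_{U_{2i-1}}f\ge h+\max_{U_{2i-2}\cup U_{2i}}f,\qquad 1\le i\le k.$$

Put

$$\tau(n,w)=\frac1n\Big(\frac nw\Big)^{2/p}=\frac1{\sqrt{nw}}\Big(\frac nw\Big)^{2/p-1/2}.\tag{3.1}$$

3.2. *A lower bound for all procedures.* Fix a smooth function $0\le\chi\le1$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix also a nondegenerate closed interval $U\subset(0,\pi)$. Place in $U$ as many consecutive cells of length $6w$ as will fit. If $x_r$ is the centre of the $r$th cell, put $\chi_r(\omega)=\chi((|\omega|-x_r)/w)$ for $|\omega|\le\pi$.

THEOREM 3.1. *Let $2<p<4$ and $M>\mathbb E|Z|^p$. Fix $k\ge1$ and a continuous spectral density $f_0\ge1$. Suppose that*

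$$w\to0,\qquad w\ge n^{-\gamma}\ \text{ for some }\gamma<p/2-1,\qquad 0<h=o(\tau(n,w)).\tag{3.2}$$

*For each large $n$ there are an innovation law with $\mathbb E|\varepsilon|^p\le M$ and finite mixtures $\mathbb Q_0,\mathbb Q_1$ of laws of $(X_1,\dots,X_n)$ with the following properties.*

(i) *All components are causal linear processes with that innovation law.*

(ii) *Every component of $\mathbb Q_0$ has spectral density $f_0$. If $f_0\equiv1$, it is an all-pass ARMA process.*

(iii) *Every component of $\mathbb Q_1$ has a spectral density $f_0+h(\chi_{r_1}+\dots+\chi_{r_k})$ with distinct $r_i$.*

(iv) *The total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ tends to 0.*

Take $f_0\equiv1$. Honesty gives $\mathbb Q_0(\hat k=0)\ge\alpha$, so some component of $\mathbb Q_1$ gives this event probability at least $\alpha-o(1)$. This proves the following.

COROLLARY 3.2. *Let $2<p<4$, fix $k\ge1$ and assume* (3.2). *For any statistics $\hat k$ which are honest at level $\alpha$, there are processes in $\mathcal L$ with $k$ peaks of width $w$ and height $h$ for which $\mathbb P(\hat k=0)\ge\alpha-o(1)$.*

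The restriction on $\gamma$ is natural, because $\tau(n,w)$ reaches 1 at $w=n^{1-p/2}$.

3.3. *A procedure which attains the bound.* Put

$$\tau_m=\frac1n\Big(\frac{n^2}m\Big)^{2/p},\qquad t_m=\sqrt{\frac{\log(n/m)}m}+\tau_m .$$

Call a block $I\subset\{1,\dots,q\}$ *admissible* if $t_{|I|}\le1$. Let $F_n=\sum_u(1-|u|/n)_+z^u$ be the Fejér kernel, and take convolutions with respect to $d\omega/2\pi$. Define

$$\bar e_I=\frac1{|I|}\sum_{l\in I}e_n(\omega_l),\qquad \bar g_I=\frac1{|I|}\sum_{l\in I}(F_n*g)(\omega_l).$$

Then $\mathbb E\bar e_I=\bar f_I$.

PROBLEM 3.1 (Multiresolution problem with $p$ moments). Let $\hat k$ be the minimum of $\mathrm{pk}(g)$ over the continuous spectral densities $g\le H$ which satisfy

$$|\bar e_I-\bar g_I|<x_\alpha t_{|I|}\qquad\text{for all admissible }I.\tag{3.3}$$

If there is no such $g$, put $\hat k=0$.

THEOREM 3.3. *Let $2<p\le4$.*

(a) *There is a constant $C=C(p,M,H)$ such that, for all processes in $\mathcal L$, all $n$ and all $x>0$,*

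$$\mathbb P\Big(\max_{I\text{ admissible}}\frac{|\bar e_I-\bar f_I|}{t_{|I|}}\ge x\Big)\le Cx^{-p/2}.$$

*Hence $\hat k$ is honest at level $\alpha$ if $x_\alpha=(C/(1-\alpha))^{2/p}$.*

(b) *For this $x_\alpha$ there is a constant $C_1=C_1(\alpha,p,M,H)$ with the following property. If a process in $\mathcal L$ has $k$ peaks of width $w$ and height*

$$h\ge C_1\Big(\sqrt{\frac{\log(2\pi/w)}{nw}}+\tau(n,w)\Big),\tag{3.4}$$

*then $\mathbb P(k\le\hat k\le\mathrm{pk}(f))\ge\alpha$.*

For $p<4$ the second term of (3.4) dominates, by (3.1). Thus $\tau(n,w)$ is the exact order of the critical height for the widths in (3.2), and it is attained without knowledge of $w$ or $k$. For $p=4$ the first term dominates, and this is the usual Gaussian order.

3.4. *Rates of convergence.* For $\beta>0$ put $b=\lceil\beta\rceil-1$. Let $\mathcal L_\beta$ consist of the processes in $\mathcal L$ for which $\|f\|_\infty$ plus the Hölder constant of $f^{(b)}$, with exponent $\beta-b$, is at most $H$.

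THEOREM 3.4. *For $2<p<4$ and $\beta>0$ the minimax rate for uniform estimation of $f$ on $\mathcal L_\beta$ is*

$$r_n=n^{-\beta(p-2)/(p\beta+2)}.$$

*That is, some estimator has $\|\hat f-f\|_\infty=O_{\mathbb P}(r_n)$ uniformly on $\mathcal L_\beta$, whereas for $0<\delta_n=o(r_n)$,*

$$\liminf_n\ \inf_{\hat f}\ \sup_{\mathcal L_\beta}\ \mathbb P(\|\hat f-f\|_\infty\ge\delta_n)\ge\tfrac12 .$$

*For $p=4$ the upper bound holds with $r_n=(\log n/n)^{\beta/(2\beta+1)}$.*

Knowing the modality does not remove this obstruction. In Theorem 3.1 take $f_0$ smooth with $f_0'\neq0$ on $U$, and take $w=n^{-(p-2)/(2p+2)}$, so that $h=o(w^2)$. The alternatives converge to $f_0$ in $C^2$ and eventually have the same local extremes. For $p<7/2$ the resulting bound $n^{-(p-2)/(p+1)}$ exceeds the rate $((\log n)^2/n)^{1/3}$ of Davies and Kovac (2004, Section 6.4). No estimator can then attain their rate uniformly under the moment bound alone, even away from the extremes.

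**4. Hidden periodicities and the largest ordinate.** The upper bounds at the finest level of (1.1), like Fisher's test for a hidden periodicity, rest on the statistic

$$M_n=\max_{1\le l\le q}e_n(\omega_l)/f(\omega_l).$$

THEOREM 4.1. *Fix a strictly positive Hölder continuous spectral density $f$ and an innovation law with mean 0 and variance 1. The following are equivalent.*

(i) $\mathbb P(|\varepsilon|>x)=O(x^{-4}\log^2x)$ *as $x\to\infty$.*

(ii) *Every linear process with these innovations and spectral density $f$ satisfies $\mathbb P(M_n\le\log q+x)\to\exp(-e^{-x})$ for all $x$.*

(iii) *Every such process which is causal satisfies this limit relation.*

*If* (i) *fails, then for one such causal process $\mathbb P(M_n>4\log n)\to1$ along a subsequence.*

Comparison with (1.2) shows that leaving the phase free moves the threshold from two moments to four. Our negative results all use noninvertible filters. They make no claim about the smaller class of processes whose linear prediction errors are independent.

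**5. Proofs.** The letters $c,C$ denote positive constants which do not depend on $n$. We write $L=\log n$. Norms on the circle refer to $d\omega/2\pi$.

We use the following case of Theorem 4 of Einmahl and Li (2008). Let $W=\sum W_j$ be a sum of independent centred vectors in a Euclidean space, with $\mathbb E\langle W,y\rangle^2\le V\|y\|^2$ for all $y$. Then, for $s>2$ and $t>0$,

$$\mathbb P(\|W\|\ge2\mathbb E\|W\|+t)\le e^{-t^2/(3V)}+C_st^{-s}\sum_j\mathbb E\|W_j\|^s.\tag{5.1}$$

This and the other inequalities quoted for finite sums are applied to our convergent series by passing to the limit.

5.1. *The weights of the innovations.* Write

$$d_l=d(\omega_l)=\sum_jv_{lj}\varepsilon_j,\qquad v_{lj}=n^{-1/2}\sum_{t=1}^na_{t-j}e^{it\omega_l},\qquad \mu_j=\max_l|v_{lj}|,$$

where $1\le l\le q$.

LEMMA 5.1. *Suppose that $|A|^2\le H$. Then:*

(a) $\sum_j|\sum_ly_lv_{lj}|^2\le H\sum_l|y_l|^2$ *for all complex $y_l$;*

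(b) $\sum_{l,j}|v_{lj}|^s\le C_s\,n^{2-s/2}\|A\|_s^s$ *for $2\le s<\infty$;*

(c) $\sup_j\mu_j\le CL/\sqrt n$, *and $\sum_j\mu_j^4\to0$ for each fixed $A$.*

PROOF. The left side of (a) is $\mathbb E|\sum y_ld_l|^2$. The covariance matrix of the sample has norm at most $H$ and the Fourier vectors are orthonormal. This gives (a).

Put $A_j=\sum_{t=1}^na_{t-j}z^t$, so that $v_{lj}=n^{-1/2}A_j(\omega_l)$. The Marcinkiewicz–Zygmund sampling inequality [Zygmund (1959), Chapter X] gives

$$\sum_l|A_j(\omega_l)|^s\le C_sn\|A_j\|_s^s.$$

Let $j$ run through one residue class modulo $n$. Up to unimodular factors, the $A_j$ are then the Fourier projections of $A$ on disjoint intervals. The inequality of Rubio de Francia (1985), in its periodic form, states that such projections satisfy

$$\Big\|\Big(\sum_j|A_j|^2\Big)^{1/2}\Big\|_s\le C_s\|A\|_s,\qquad 2\le s<\infty.$$

Hence $\sum\|A_j\|_s^s\le C_s\|A\|_s^s$ within each class. Summing over the $n$ classes proves (b).

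The first claim of (c) holds because the Dirichlet kernel has $L^1$ norm $O(\log n)$. If $A$ is a trigonometric polynomial, only $O(n)$ of the $\mu_j$ are nonzero and each is $O(n^{-1/2})$, so $\sum\mu_j^4\to0$. By (b), $(\sum\mu_j^4)^{1/4}$ is a seminorm in $A$ bounded by $C\|A\|_4$ uniformly in $n$. Approximation in $L^4$ completes the proof. □

5.2. *Filters with prescribed modulus.* Let $\mathcal H$ be the set of bounded causal filters with real coefficients. For a continuous spectral density $f>0$, let $O$ be the outer function with $|O|^2=f$ which is positive at the origin. Since $f$ is even, both $O$ and $1/O$ belong to $\mathcal H$.

LEMMA 5.2. *Let $f>0$ be a continuous spectral density. Let $B=\sum b_jz^j\in\mathcal H$ satisfy $|B|\le\rho\sqrt f$ for some $\rho<1$. For every $N$ and $\delta>0$ there is an $A\in\mathcal H$ with*

$$|A|^2=f,\qquad a_j=b_j\ \ (j\le N),\qquad \sup_j|a_j-b_j|\le\delta .$$

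*If $f\equiv1$, then $A$ can be taken to be a finite Blaschke product.*

PROOF. Take a Fejér mean of $B/O$ of high order and restore its coefficients of index at most $N$ to their original values. This gives a real polynomial $P$ with $\|P\|_\infty<1$ and $\|OP-B\|_2\le\delta/2$, and $OP$ agrees with $B$ up to index $N$. Choose $D\ge\max(N,\deg P)$ and, for an integer $s\geq1$, put

$$\beta(z)=\frac{2z-1}{2-z},\qquad Q=z^{2D+1}\beta^s,\qquad V=\frac{P+Q}{1+\bar PQ},\qquad A=OV.$$

The function $\bar PQ$ extends analytically to the closed disc and has modulus below 1 there. On the circle $|Q|=1$, so $|V|=1$. Thus $V$ is a real finite Blaschke product and $|A|^2=f$. Moreover,

$$V-P=\frac{(1-|P|^2)Q}{1+\bar PQ}=\sum_{r\ge1}(1-|P|^2)(-\bar P)^{r-1}Q^r .$$

This is divisible by $z^{D+1}$, so $a_j=b_j$ for $j\le N$. It also shows that $A-OP=\sum_rG_r\beta^{rs}$, where the $G_r$ do not depend on $s$ and $\sum\|G_r\|_2<\infty$.

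It remains to show that, for $G\in L^2$, the Fourier coefficients of $G\beta^s$ tend to zero uniformly as $s\to\infty$. By polynomial approximation it suffices to take $G=1$. Write $\beta=e^{i\vartheta(\omega)}$. Then $\vartheta'=3/(5-4\cos\omega)$, so $\vartheta''$ vanishes only at multiples of $\pi$. For any $\eta>0$, van der Corput's lemma bounds the integral of $e^{i(s\vartheta-j\omega)}$ over $\eta\le|\omega|\le\pi-\eta$ by $C_\eta s^{-1/2}$, uniformly in $j$. The remaining set has length $4\eta$. □

LEMMA 5.3. *Let $f\ge1$ be a continuous spectral density, and let $B_1,B_2,\dots$ be real polynomials with $\sum\|B_k\|_\infty<1$. There is an $A\in\mathcal H$ with $|A|^2=f$ whose coefficients contain those of each $B_k$ as a run of consecutive terms.*

PROOF. Choose $0<\rho_0<\rho_1<\cdots$ tending to 1 with $\rho_k-\rho_{k-1}>\|B_k\|_\infty$. Start from $A^{(0)}=\rho_0O$ and $N_0=0$.

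Suppose that $|A^{(k-1)}|^2=\rho_{k-1}^2f$. The coefficients of $A^{(k-1)}$ tend to zero. If we overwrite a run sufficiently far beyond $N_{k-1}$ by the coefficients of $B_k$, the result therefore has modulus at most $\rho\sqrt f$ for some $\rho<\rho_k$. Apply Lemma 5.2 with the spectral density $\rho_k^2f$, keeping all coefficients up to the end of the run. This defines $A^{(k)}$. Choose $N_k$ beyond the run so that the later coefficients of $A^{(k)}$ have sum of squares below $1/k$.

The coefficients up to $N_k$ never change again. Hence $A^{(k)}$ converges weakly in $L^2$ to a causal filter $A$ containing all the runs, and $|A|^2\le f$ almost everywhere. Since $\|A\|_2^2\ge\rho_k^2\|f\|_1-1/k$ for all $k$, equality holds almost everywhere. □

5.3. *Pulses and tones.* Let $\psi(u)$ vanish outside $(0,4n)$, equal 1 on $[n,3n]$ and be linear in between. Then

$$\psi(2n+u)=2\Big(1-\frac{|u|}{2n}\Big)_+-\Big(1-\frac{|u|}n\Big)_+,$$

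so $|\sum_u\psi(u)z^u|\le\Gamma:=2F_{2n}+F_n$. The trigonometric polynomial $\Gamma$ has degree below $2n$ and mean 3. Therefore $\sum_{l=0}^{2n-1}\Gamma(\omega-\pi l/n)=6n$.

Given $S\subset\{1,\dots,n-1\}$ and complex amplitudes $|c_l|\le1$, define the *pulse*

$$B_S=\frac1{12n}\sum_u\psi(u)z^u\sum_{l\in S}\operatorname{Re}(c_le^{i\pi lu/n}).$$

It has degree below $4n$ and satisfies

$$|B_S(\omega)|\le\Gamma_S(\omega):=\frac1{24n}\sum_{l\in S}\{\Gamma(\omega-\pi l/n)+\Gamma(\omega+\pi l/n)\}.$$

For any family of disjoint sets $S$ we thus have

$$\sum_S\Gamma_S\le\tfrac14.\tag{5.2}$$

In particular, with all amplitudes equal to 1, the polynomial $\Theta_n=\sum_{l=1}^qz^{4nl}B_{\{2l\}}$ has $\|\Theta_n\|_\infty\le\frac14$.

Suppose that a filter with $|A|^2\le H$ contains the coefficients of $k^{-2}\Theta_n$ as a run, and put $\kappa=1/(12nk^2)$. The flat parts of the pulses provide disjoint sets $\mathcal J_1,\dots,\mathcal J_q$, of $n$ indices each, such that

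$$a_{t-j}=\kappa\cos(\omega_lt+\varphi_j),\qquad 1\le t\le n,\quad j\in\mathcal J_l.\tag{5.3}$$

Consequently $|v_{lj}|=\kappa\sqrt n/2$ for $j\in\mathcal J_l$. Let $I\subset\{1,\dots,q\}$, $\mathcal J\subset\bigcup_{l\in I}\mathcal J_l$ and $y>0$. Then

$$\mathbb P\Big(\max_{l\in I}|d_l|\le y\Big)\le e^{-\lambda}+\frac{\lambda H}{y^2},\qquad\text{where }\lambda=|\mathcal J|\,\mathbb P(\kappa\sqrt n\,|\varepsilon|>4y).\tag{5.4}$$

Indeed, outside an event of probability at most $e^{-\lambda}$, some $j\in\mathcal J\cap\mathcal J_l$ has $|v_{lj}\varepsilon_j|>2y$. If also $|d_l|\le y$, then $|d_l-v_{lj}\varepsilon_j|>y$. This last event is independent of $\varepsilon_j$ and has probability at most $H/y^2$. Summing over $j\in\mathcal J$ gives (5.4).

5.4. *Proof of Theorem 2.1.* Apply Lemma 5.3 with $f\equiv1$ and $B_k=k^{-2}\Theta_{2^k}$. For $n=2^k$ we obtain (5.3) with $\kappa\asymp1/(nL^2)$.

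PROOF OF (a). Take $y=L^2$. Then

$$\pi_n:=\mathbb P(\kappa\sqrt n|\varepsilon|>4y)\asymp n^{-\nu/2}L^{-4\nu}.$$

Let $m$ be the power of 2 with $L\le mn\pi_n<2L$, so that $m\asymp n^{\nu/2-1}L^{4\nu+1}$. Call a block of length $m$ in $\{1,\dots,q\}$ *good* if its largest ordinate exceeds $L^4$ and its mean ordinate is at most $L$. By (5.4) and Markov's inequality, each block fails to be good with probability $O(1/L)$. With probability tending to 1, at least half the blocks are therefore good.

We have $c_1^+=O(L)$. Since $m/L\to\infty$, we also have $c_m^-\ge m/2$ for large $n$. On a good block, (1.1) thus forces

$$\max_l g(\omega_l)\ge cL^3,\qquad \min_l g(\omega_l)\le2L.$$

Choosing low and high points alternately in successive good blocks gives

$$\mathrm{pk}(g)\ge cn/m\asymp n^{2-\nu/2}L^{-4\nu-1}.$$

Finally, $4\nu+1<17$. Centring and standardizing the data only multiplies these ordinates by a common factor, and so does not affect the conclusion. □

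PROOF OF (b). Put $x=\max(1,\rho_n/\kappa)$, so that $x=o(n^{2/\nu})$. Choose $j$ uniformly from $\bigcup_l\mathcal J_l$ and, independently, $Y$ uniformly from $[x,2x]$. By (5.3), adding $Y$ to $\varepsilon_j$ adds to the sample a sinusoid of amplitude $\kappa Y\ge\rho_n$ at a Fourier frequency. This defines a mixture of alternatives.

Let $g_0$ and $g_1$ be the densities of $\varepsilon$ and $\varepsilon+Y$. For $|u|\le4x$ we have $g_1(u)\le1/x$ and $g_0(u)\ge cx^{-\nu-1}$. For $|u|>4x$ we have $g_1(u)\le Cg_0(u)$. Thus $g_1/g_0\le Cx^\nu$.

At the level of the innovations, the likelihood ratio of the mixture is the average of the $nq$ independent variables $(g_1/g_0)(\varepsilon_j)$. It has mean 1 and variance at most $Cx^\nu/(nq)\to0$. The total variation distance therefore tends to zero for the innovations, and hence for the sample. □

PROOF OF (c). For $2<s<\nu$, (5.1) and Lemma 5.1 give

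$$\mathbb P\big(\max_l|d_l|\ge2+t\big)\le ne^{-t^2/3}+Ct^{-s}n^{2-s/2}.$$

Hence $\max_l|d_l|=O_{\mathbb P}(n^{2/s-1/2})$. The sinusoid changes $d_l$ by a number of modulus $\rho\sqrt n/2$. Take $s$ close to $\nu$ and reject when $\max_l|d_l|>n^{2/\nu-1/2+\eta/2}$. □

5.5. *Proof of Theorem 3.1.* Let $T(g)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. Let $G(g)$ denote a centred Gaussian vector with covariance $T(g)$, independent of all other variables.

*Step 1: the innovations.* By (3.2), $h\le n^{-c}$ for large $n$. Fix an integer $s\ge2$ with $nh^s\to0$. Let $\xi$ have the $s$-point Gauss–Hermite distribution. Its moments up to order $2s-1$ are those of $Z$, and $|\xi|\le\Xi$ for a constant $\Xi$.

After discarding fewer than $k$ cells we may assume that their number $R\asymp1/w$ is a multiple of $k$. Put $J=24\Xi\sqrt{nh}$. The condition on $h$ says that $J^p=o(nR)$. Since $R\to\infty$, we can choose $\theta$ with

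$$n\theta\to0,\qquad nR\theta\to\infty,\qquad\theta J^p\to0.\tag{5.5}$$

Then $\sigma^2:=\theta J^2\to0$. Let $\zeta_j$ equal $\pm1$ with probability $\theta/2$ each and 0 otherwise. With independent standard normal $Z_j$, set

$$\varepsilon_j=\sqrt{1-\sigma^2}\,Z_j+J\zeta_j.$$

The variance is 1. By Minkowski's inequality $\mathbb E|\varepsilon|^p\le M$ for large $n$.

*Step 2: the pulses.* Let $S_r=\{l:0<l<n,\ \chi_r(\pi l/n)>0\}$. Let $B_r$ be the pulse on $S_r$ with amplitudes

$$c_l=\sqrt{\chi_r(\pi l/n)}\;\frac{\xi_l+i\xi_l'}{2\Xi},$$

where the $\xi_l,\xi'_l$ are independent copies of $\xi$, independent of the innovations. They are the mixing variables and take finitely many values.

The pulses must not reveal these variables through the covariances, so we give each one a complement. The trigonometric polynomial $\Gamma_{S_r}^2-|B_r|^2$ is even, nonnegative and of degree below $4n$. By the Fejér–Riesz theorem it equals $|B_r'|^2$ for a real polynomial $B'_r$ of degree below $4n$, which we choose as a function of $B_r$. Put

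$$B=\sum_{r=1}^Rz^{10nr}(B_r+z^{5n}B_r'),\qquad\Lambda=\sum_{r=1}^R\Gamma_{S_r}^2 .$$

By (5.2), $|B|\le\frac12$ and $\Lambda\le\frac1{16}$. Coefficients of $B$ which belong to different ones of the $2R$ pieces are more than $n$ lags apart. Hence

$$T(|B|^2)=T(\Lambda),\tag{5.6}$$

whatever the values of the mixing variables.

The sets $\mathcal I_r=\{j:-10nr-9n<j\le-10nr+n\}$ are disjoint and have $10n$ elements each. Define

$$Y_r=\Big(J\sum_{j\in\mathcal I_r}b_{t-j}\zeta_j\Big)_{t=1}^n .$$

Then $\sum_rY_r$ is the output of the filter $B$ applied to $(J\zeta_j)$. The vector $Y_r$ involves only $B_r$, $B_r'$ and the $\zeta_j$ with $j\in\mathcal I_r$. The $Y_r$ are therefore independent under the mixture.

*Step 3: completing the filter.* Let $f$ be $f_0$ or one of the densities in (iii), and condition on the mixing variables. Choose $A$ by Lemma 5.2 with $N=10n(R+1)$, which exceeds $\deg B+n$. The sample is the sum of three vectors:

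1. the output of $A$ applied to $(\sqrt{1-\sigma^2}Z_j)$, which is Gaussian with the nonsingular covariance $(1-\sigma^2)T(f)$;
2. the vector $\sum_rY_r$;
3. the output of $A-B$ applied to $(J\zeta_j)$.

By the choice of $N$, the last two involve disjoint sets of the $\zeta_j$, so all three are independent. The last two together have covariance $\sigma^2T(f)$. By (5.6) the third therefore has covariance $\sigma^2T(f-\Lambda)$.

The independent summands of the third vector have norm at most $J\sqrt n\,\delta$. For fixed $n$ it thus converges weakly to a Gaussian vector as $\delta\to0$, by Lindeberg's theorem. After adding the first vector the densities converge pointwise, so the convergence holds in total variation.

Only finitely many pairs $(B,f)$ occur. We can therefore choose $\delta$ so that, for each $f$, the mixture over $B$ of the laws of the sample is within $1/n$ in total variation of the law of

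$$G(f-\sigma^2\Lambda)+\sum_{r=1}^RY_r.\tag{5.7}$$

Let $\mathbb Q_0$ be this mixture for $f=f_0$. To define $\mathbb Q_1$, divide the cells into $k$ equal groups and choose $r_i$ uniformly from the $i$th group, independently. Then use $f=f_0+h\sum_i\chi_{r_i}$. Properties (i)–(iii) hold by construction.

*Step 4: one burst imitates one peak.* Let $E_r$ be the event that exactly one $\zeta_j$ with $j\in\mathcal I_r$ is nonzero, and that its index is $j=-10nr-u$ with $n<u\le2n$. Let $Y^*_r$ have the conditional law of $Y_r$ given $E_r$. Given $u$ and the sign of $\zeta_j$, the sample sees only the flat part of $B_r$, and

$$Y_r^*(t)=\pm\sqrt{\frac hn}\sum_{l\in S_r}\sqrt{\chi_r(\pi l/n)}\Big(\xi_l\cos\frac{\pi l(t+u)}n-\xi'_l\sin\frac{\pi l(t+u)}n\Big).$$

Write this as $\sqrt h\,K\boldsymbol\xi$, where $\boldsymbol\xi$ has at most $2n$ coordinates. The sines and cosines, divided by $\sqrt n$, are orthonormal over $2n$ consecutive values of $t$. Hence $\|K\|\le1$.

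Let $W$ be an independent $\mathcal N(0,\frac12\mathrm{Id})$ vector. We claim that, uniformly in $r$,

$$d_{\rm TV}\big(W+Y_r^*,\ W+G(h\chi_r)\big)\to0.\tag{5.8}$$

Since $\|K\|\le1$, we may write $W=2^{-1/2}K\mathbf Z+W'$, with $\mathbf Z$ standard normal and $W'$ an independent Gaussian vector. Then

$$W+Y_r^*=2^{-1/2}K(\mathbf Z+\sqrt{2h}\,\boldsymbol\xi)+W'.$$

Let $\phi$ be the standard normal density. The Taylor polynomial in $x$ of degree $2s-1$ approximates $\phi(\cdot-x)$ with $L^1$ error at most $C_sx^{2s}$. As the moments match, an independent copy $Z'$ of $Z$ satisfies

$$d_{\rm TV}(Z+\sqrt{2h}\,\xi,\ Z+\sqrt{2h}\,Z')\le Ch^s.$$

Replacing $\boldsymbol\xi$ by a standard normal vector therefore costs at most $Cnh^s\to0$.

After this replacement the law is Gaussian with covariance $\frac12\mathrm{Id}+hKK^{\mathsf T}$. By the aliasing formula,

$$(KK^{\mathsf T})_{tt'}=\frac1n\sum_{l\in S_r}\chi_r(\pi l/n)\cos\frac{\pi l(t-t')}n=\sum_{j\in\mathbb Z}\hat\chi_r(t-t'+2nj).$$

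Two integrations by parts give $|\hat\chi_r(u)|\le C/(wu^2)$. The entries of $KK^{\mathsf T}-T(\chi_r)$ are thus $O(1/(wn^2))$, and its Frobenius norm is $O(1/(nw))\to0$. For centred Gaussian laws with covariances at least $\frac12\mathrm{Id}$, Pinsker's inequality bounds the total variation distance by a constant times the Frobenius distance. All these bounds are uniform in $r$, $u$ and the sign. This proves (5.8).

*Step 5: hiding the bursts.* By (5.7), $\mathbb Q_1$ is within $o(1)$ of the law of

$$G(f_0-\sigma^2\Lambda)+\sum_rY_r+\sum_{i=1}^kG(h\chi_{r_i}).$$

Since $f_0-\sigma^2\Lambda\ge\frac12$, the first term contains $W$ as an independent summand. By (5.8) we may replace the $G(h\chi_{r_i})$, one at a time, by independent vectors $Y^*_{r_i}$ at a total cost of $o(1)$. We may then delete $Y_{r_1},\dots,Y_{r_k}$, because they all vanish with probability at least $1-10kn\theta\to1$.

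Given $r_1,\dots,r_k$, what remains has the law of (5.7) with $f=f_0$, conditioned on $E_{r_1}\cap\dots\cap E_{r_k}$. Averaging over the $r_i$ amounts to weighting the underlying probability measure by

$$\prod_{i=1}^k\frac{N_i}{\mathbb EN_i},$$

where $N_i$ counts the events $E_r$ which occur in the $i$th group. The $N_i$ are independent and binomial. By (5.5),

$$\mathbb EN_i=(R/k)\,n\theta(1-\theta)^{10n-1}\to\infty.$$

The weight therefore tends to 1 in $L^2$. This proves (iv). □

5.6. *Proof of Theorem 3.3.* The following inequality allows all scales to be treated at once. It is a discrete form of an inequality in Bégout and Vargas (2007).

LEMMA 5.4. *Let $1<s\le2$ and $u_l\ge0$. The family $\big(|I|^{1/s-1}\sum_{l\in I}u_l\big)_I$, indexed by all blocks, has $\ell^4$ norm at most $C_s(\sum u_l^s)^{1/s}$.*

PROOF. Assume that $\sum u_l^s=1$. For blocks of length $m$, split the sum according to whether $mu_l^s\le1$. By Jensen's inequality, the fourth power of the $\ell^4$ norm of the first part is at most

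$$\sum_lu_l^4\sum_{m\le u_l^{-s}}m^{4/s-1}\le C\sum_lu_l^s .$$

The $\ell^1$ norm of the second part is at most

$$\sum_lu_l\sum_{m>u_l^{-s}}m^{1/s-1}\le C\sum_lu_l^s .$$

In both displays $m$ runs through powers of 2. □

PROOF OF (a). For a block $I$ of length $m$, regard $\mathbf v_j=\mathbf v_j^I=m^{-1/2}(v_{lj})_{l\in I}$ as a vector in $\mathbb R^{2m}$. Put $W_I=\sum_j\varepsilon_j\mathbf v_j$, so that $\bar e_I=\|W_I\|^2$. Lemma 5.1 and Jensen's inequality give

$$\sum_j\langle\mathbf v_j,y\rangle^2\le\frac Hm\|y\|^2,\qquad\sum_j\|\mathbf v_j\|^2\le H,\qquad\sum_{|I|=m}\sum_j\|\mathbf v^I_j\|^p\le C\tau_m^{p/2}.\tag{5.9}$$

We split

$$\bar e_I-\bar f_I=\sum_j\|\mathbf v_j\|^2(\varepsilon_j^2-1)+\sum_{i\ne j}\langle\mathbf v_i,\mathbf v_j\rangle\varepsilon_i\varepsilon_j=:D_I+R_I .$$

For the diagonal part put $s=p/2$ and $y_j=(\|\mathbf v_j^I\|^2/\tau_{|I|})_I$. Note that $\tau_m=n^{2/s-1}m^{-1/s}$. Lemma 5.4 with $u_l=|v_{lj}|^2$, followed by Lemma 5.1(b), gives

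$$\sum_j\|y_j\|_{\ell^4}^s\le Cn^{s-2}\sum_{l,j}|v_{lj}|^p\le C .$$

The space $\ell^4$ has type $s$ for $s\le2$, and so

$$\mathbb E\max_I|D_I/\tau_{|I|}|^{s}\le C\,\mathbb E|\varepsilon^2-1|^s\sum_j\|y_j\|_{\ell^4}^s\le C.\tag{5.10}$$

Markov's inequality gives the required tail bound for the diagonal part.

Now let $(\varepsilon_j')$ be an independent copy of the innovations. Define $W_I'=\sum_j\varepsilon_j'\mathbf v_j$ and $R_I'=\sum_{i\ne j}\langle\mathbf v_i,\mathbf v_j\rangle\varepsilon_i\varepsilon'_j$. The decoupling inequality of de la Peña and Montgomery-Smith (1995) states that

$$\mathbb P(\|(R_I)_I\|\ge x)\le C\,\mathbb P(C\|(R'_I)_I\|\ge x)$$

for any norm, with a universal constant $C$. We use the norm $\max_I|R_I|/t_{|I|}$. We have

$$R_I'=\langle W_I,W_I'\rangle-\sum_j\|\mathbf v_j\|^2\varepsilon_j\varepsilon_j',$$

and the last sum is bounded exactly as in (5.10). It remains to treat $\langle W_I,W_I'\rangle$, and we may assume that $x\ge24H$.

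By (5.1) and (5.9),

$$\mathbb P(\|W_I'\|^2>x)\le e^{-xm/(12H)}+Cx^{-p/2}\sum_j\|\mathbf v_j\|^p .$$

Given $W'_I$ with $\|W_I'\|^2\le x$, the variance of $\langle W_I,W_I'\rangle$ is at most $Hx/m$. Since $mt_m^2\ge\log(n/m)\ge\log2$, twice its standard deviation is at most $xt_m/2$. By (5.1) the conditional probability that $|\langle W_I,W_I'\rangle|\ge xt_m$ is at most

$$e^{-xmt_m^2/(12H)}+C(xt_m)^{-p}\sum_j|\langle\mathbf v_j,W_I'\rangle|^p .$$

Rosenthal's inequality and (5.9) give $\mathbb E|\langle\mathbf v_j,W_I'\rangle|^p\le Cm^{-p/2}\|\mathbf v_j\|^p$. Using $t_m\le1$ and $mt_m^2\ge\log(n/m)$, we obtain

$$\mathbb P(|\langle W_I,W_I'\rangle|\ge xt_m)\le2(m/n)^{x/(12H)}+Cx^{-p/2}\sum_j\|\mathbf v_j\|^p .$$

By (5.9) the sum over the blocks of length $m$ is at most

$$2(m/n)^{x/(12H)-1}+Cx^{-p/2}\tau_m^{p/2}.$$

Both terms form geometric progressions as $m$ runs through powers of 2. Admissible blocks have $m/n\le\frac12$ and $\tau_m\le1$. The total is therefore at most $C2^{-x/(12H)}+Cx^{-p/2}$, which proves the inequality. Honesty follows because $f$ itself satisfies (3.3) with probability at least $\alpha$. □

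PROOF OF (b). Since $h\le H$, (3.4) with large $C_1$ forces $nw$ to be large. Let $m$ be the power of 2 with $nw/(32\pi)<m\le nw/(16\pi)$. Then

$$t_m+\frac1{nw}\le \frac{Ch}{C_1},$$

so blocks of length $m$ are admissible if $C_1$ is large. The middle half of each $U_i$ contains the frequencies of such a block $I_i$.

The Fejér kernel has mass at most $C/(nw)$ outside $[-w/4,w/4]$. Hence every continuous $0\le g\le H$ satisfies

$$\min_{U_i}g-\frac C{nw}\le\bar g_{I_i}\le\max_{U_i}g+\frac C{nw}.$$

Suppose that $f$ and $g$ both satisfy (3.3). Then $|\bar f_{I_i}-\bar g_{I_i}|\le2x_\alpha t_m$. For large $C_1$ it follows that

$$\max_{U_i}g\ge\min_{U_i}f-h/3,\qquad\min_{U_i}g\le\max_{U_i}f+h/3 .$$

Using the first inequality for odd $i$ and the second for even $i$ gives $\mathrm{pk}(g)\ge k$. Thus $k\le\hat k\le\mathrm{pk}(f)$ whenever $f$ satisfies (3.3). □

5.7. *Proof of Theorem 3.4.* Put $w=r_n^{1/\beta}$. For $p<4$ we have $\tau(n,w)=r_n$ and $w=n^{-\gamma}$, where $\gamma=(p-2)/(p\beta+2)<p/2-1$. Apply Theorem 3.1 with $f_0\equiv1$, $k=1$ and $h=2\delta_n$. Since $h=o(w^\beta)$, all components lie in $\mathcal L_\beta$ for large $n$. The alternatives are at distance $2\delta_n$ from $f_0$. The test which rejects when $\|\hat f-1\|_\infty\ge\delta_n$ can thus err only if $\|\hat f-f\|_\infty\ge\delta_n$. Its two error probabilities sum to at least $1-o(1)$, which gives the lower bound.

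For the upper bound take blocks of length $m\asymp nw$. Then $t_m=O(r_n)$, and this also holds for $p=4$. Moreover,

$$\|F_n*f-f\|_\infty\le Cn^{-\min(\beta,1)}L=o(r_n).$$

By Theorem 3.3(a), all these $\bar e_I$ are simultaneously within $O_{\mathbb P}(r_n)$ of the means of $f(\omega_l)$ over $I$.

To estimate $f(\omega)$, take the $b+1$ blocks nearest to $\omega$. Evaluate at $\omega$ the polynomial of degree at most $b$ whose means over these blocks are the $\bar e_I$. After the blocks are rescaled to unit length, the matrix of this linear system converges to the corresponding matrix for integrals over $b+1$ adjacent intervals. That matrix is nonsingular, since a polynomial with zero integral on each interval has $b+1$ zeros. The estimate is therefore a linear combination of $b+1$ of the $\bar e_I$ with bounded weights, and it reproduces polynomials of degree $b$. By Taylor's theorem its uniform error is $O_{\mathbb P}(r_n)+O(w^\beta)=O_{\mathbb P}(r_n)$. □

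5.8. *Proof of Theorem 4.1.* After rescaling we may assume that $1\le f\le H$. Clearly (ii) implies (iii).

PROOF THAT (iii) IMPLIES (i). Suppose that (i) fails. Given a constant $C'$ and a large $x$, the largest $n$ with $C'\sqrt{n\log n}\le x$ has order $x^2/\log x$. Hence

$$\limsup_n n^2\,\mathbb P(|\varepsilon|>C'\sqrt{n\log n})=\infty\qquad\text{for every }C'>0.$$

We can therefore choose increasing integers $n_k\ge6e^{k^2}$ with

$$n_k^2\,\mathbb P\big(|\varepsilon|>96k^2\sqrt{Hn_k\log n_k}\big)\ge k .$$

Apply Lemma 5.3 with $B_k=k^{-2}\Theta_{n_k}$. For $n=n_k$ use (5.4) with $I=\{1,\dots,q\}$ and $y=2\sqrt{HL}$. Since $nq\ge n^2/3$, the set $\mathcal J$ can be chosen so that $k/3\le\lambda\le k/3+1$. As $L\ge k^2$, the right side of (5.4) tends to zero. Thus $\mathbb P(M_n>4L)\to1$ along $(n_k)$. This contradicts (iii) and proves the last assertion of the theorem. □

PROOF THAT (i) IMPLIES (ii). As in Davis and Mikosch (1999) and Lin and Liu (2009), we combine truncation, Gaussian approximation and inclusion–exclusion. Here the truncation must depend on the frequency, and some of the discarded terms may actually occur.

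*Step 1: truncation.* Put $\eta=L^{-3}$ and call a term $v_{lj}\varepsilon_j$ *large* if its modulus exceeds $\eta$. By (i), all moments of order below 4 are finite. Lemma 5.1(a) and (c) give, for large $n$ and all $l$,

$$\sum_j\mathbb E\big(|v_{lj}\varepsilon_j|/\eta\big)^{15/4}\le C\eta^{-15/4}(L/\sqrt n)^{7/4}\le n^{-3/4}.\tag{5.11}$$

Let $d_l'$ be obtained from $d_l$ by setting the large terms to zero and centring each summand. Its summands are bounded by $2\eta$. By (5.11), each of the following is at most $n^{-3/4}$: the expected number of large terms in $d_l$, the modulus of the total centring, and $\mathbb E|d_l-d_l'|^2$.

*Step 2: the truncated maximum.* With $D(x)=n^{-1/2}\sum_{t=1}^ne^{itx}$ we have

$$\mathbb E\,d(\omega)\overline{d(\omega')}=\frac1{2\pi}\int_{-\pi}^{\pi} f(x)D(\omega-x)\overline{D(\omega'-x)}\,dx .$$

Since $|D|^2=F_n$ and $f$ is Hölder continuous, the Cauchy–Schwarz inequality shows that replacing $f(x)$ by $f(\omega)$ costs $O(n^{-c})$. The translates of $D$ by distinct Fourier frequencies are orthonormal.

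Fix $r$ and apply this to $\pm\omega_{l_1},\dots,\pm\omega_{l_r}$, for distinct $l_i\in\{1,\dots,q\}$. By Step 1, the real and imaginary parts of the variables $d'_{l_i}\sqrt{2/f(\omega_{l_i})}$ form a vector with covariance $\mathrm{Id}_{2r}+O(n^{-c})$, uniformly in the $l_i$.

We use the theorem of Zaitsev (1987) in the form of inequality (1.1) of Berthet and Mason (2006). It states that a sum of independent centred vectors in $\mathbb R^{2r}$, each of norm at most $a$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds a given $\delta$ with probability at most $C_r\exp(-c_r\delta/a)$.

Take $a=C\eta$ and $\delta=1/L$, and then correct the covariance by a linear map within $O(n^{-c})$ of the identity. Our vector is thereby coupled to within $2/L$ of a standard normal vector, except with probability $O(e^{-cL^2})$. It follows that, for fixed $x$ and uniformly in the indices,

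$$\mathbb P\big(|d'_{l_i}|^2/f(\omega_{l_i})>\log q+x,\ 1\le i\le r\big)=(1+o(1))\,q^{-r}e^{-rx}.$$

The Bonferroni inequalities now give the Gumbel limit for $M_n'=\max_l|d_l'|^2/f(\omega_l)$. The same coupling with $r=1$ gives

$$\mathbb P\Big(|d_l'|>\tfrac23\sqrt{f(\omega_l)L}-4\eta\Big)\le n^{-4/9+o(1)}.\tag{5.12}$$

*Step 3: the size of the large terms.* Fix $\delta>0$. We bound $\mathbb P(\mu_j|\varepsilon_j|>\delta\sqrt L)$ by (i) if $\mu_j\ge1/n$, noting that $\log(\delta\sqrt L/\mu_j)\le2L$ for large $n$. If $\mu_j<1/n$ we use the third moment. This gives

$$\mathbb P\Big(\sup_j\mu_j|\varepsilon_j|>\delta\sqrt L\Big)\le C_\delta\sum_j\mu_j^4+\frac{C_\delta}{nL^{3/2}}\sum_j\mu_j^2\to0,\tag{5.13}$$

by Lemma 5.1(c) and the case $s=2$ of Lemma 5.1(b). This is the only step which uses the full strength of (i).

*Step 4: removing the truncation.* Call $l$ *exceptional* if $d_l$ contains a large term. The probability that some $d_l$ contains two large terms is at most $n\cdot n^{-3/2}$.

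Deleting one summand changes $d_l'$ by at most $2\eta$ and makes it independent of the corresponding innovation. By (5.11) and (5.12), the probability that some exceptional $l$ has $|d_l'|>\frac23\sqrt{f(\omega_l)L}$ is therefore at most

$$n\cdot n^{-3/4}\cdot n^{-4/9+o(1)}\to0.$$

Combine this with (5.13) for $\delta=1/20$. With probability tending to 1, every exceptional $l$ satisfies

$$\max(|d_l|,|d_l'|)\le\tfrac34\sqrt{f(\omega_l)L},$$

and every other $l$ satisfies $|d_l-d_l'|\le n^{-3/4}$. Since $M_n'/L\to1$ in probability, the exceptional indices determine neither maximum, with probability tending to 1. Hence $M_n-M_n'\to0$ in probability, which proves (ii). □
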